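# THE TARGET FUNCTIONS OF PAIRWISE REGRESSION LEARNING WITH MULTIQUADRIC LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise regression with the least squares loss learns only differences $g(x)-g(x')$. With a robust loss, the algorithms are run in pairwise reproducing kernel Hilbert spaces (PRKHSs) of general antisymmetric functions. We determine how much of such a space can occur as a target. For the multiquadric (pseudo-Huber) loss and inputs in $[0,1]^d$, every antisymmetric function of smoothness $s$ is the exact target of a distribution with finite $q$-th moment if and only if $s>(2q+1)d$. Under a uniform moment bound, the possible targets have the metric entropy of functions of $d+\min\{d,s/(2q+1)\}$ variables, up to a logarithm. The same method shows that the minimax rate for learning from comparisons of independent outputs is $T^{-2s/(2s+d+\min\{d,s\})}$, again up to a logarithm. We also identify the differentiable, strictly convex losses whose targets are always transitive.

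*2020 Mathematics Subject Classification.* Primary: 68Q32, 41A46; Secondary: 62G08.

*Key words and phrases.* Pairwise learning, multiquadric loss, pairwise reproducing kernel Hilbert space, covering number, learning rate.

## 1. Introduction

Pairwise learning covers ranking, similarity learning and the prediction of differences, and its kernel algorithms now have an extensive error analysis (see e.g. [5, 9, 11, 20, 22]). This paper studies the function that these algorithms try to learn when the loss is robust.

### 1.1. Pairwise regression learning

Let $X=[0,1]^d$. Let $\rho$ be a distribution on $X\times\mathbb R$, given by a marginal $\rho_X$ and a measurable family of conditional distributions $\rho_x$, $x\in X$. For an even convex loss $V$, a predictor $F:X^2\to\mathbb R$ has the generalization error
$$\mathcal E(F)=\iint V\big(y-y'-F(x,x')\big)\,d\rho(x,y)\,d\rho(x',y').$$
It is minimized by the *target function*
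$$F_\rho(x,x')=\arg\min_{a\in\mathbb R}\iint\big(V(y-y'-a)-V(y-y')\big)\,d\rho_x(y)\,d\rho_{x'}(y').\tag{1.1}$$
The subtracted term makes the integral finite for a Lipschitz loss without any moment assumption (see [5]). When the minimizer is unique, $F_\rho$ is antisymmetric.

For the least squares loss, $F_\rho(x,x')=g(x)-g(x')$ with $g(x)=\mathbb E(y\mid x)$. Ying and Zhou [22] used this structure to relate pairwise kernels to pointwise ones. In that case the unknown is a single function of $d$ variables.

### 1.2. Robust losses and pairwise kernels

Wang, Chen and Sheng [20] analyzed online pairwise regression with the loss
$$V_\sigma(z)=\sigma^2\Big(\sqrt{1+(z/\sigma)^2}-1\Big),\qquad\sigma>0.\tag{1.2}$$
They call it the quadratic loss. We call it the multiquadric loss, to distinguish it from least squares. They also constructed PRKHSs of antisymmetric functions from Jacobi polynomials. As in other work on general pairwise losses [9, 11, 16], the target is treated as a function on the space of pairs.

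However, $F_\rho$ is generated by a family of distributions on the line, indexed by one input. It is not evident that it can be a general antisymmetric function. Robust estimates of shifts are known to be non-additive [10], and every finite tournament can be produced by comparing independent dice [1, 13]. These facts do not say which functions on $X^2$ are targets. Our first motivation is to decide whether a full PRKHS is needed.

Learning rates depend on the capacity of the set in which the target lies. Differences have the capacity of functions of $d$ variables, while antisymmetric functions have that of $2d$ variables. Our second motivation is to find the capacity of the targets that actually occur. Both answers turn out to be governed by the tails of the outputs.

Section 2 introduces the function spaces, and Section 3 records the properties of the loss. Section 4 states the results, of which Theorem 4.2 is the main one. The proofs are in Section 5.

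The letters $c,C$ denote positive constants that may change from line to line. They may depend on fixed parameters, but not on the sample size or the accuracy.

## 2. Antisymmetric functions and PRKHSs

Let $s>0$ and $r=\lfloor s\rfloor+1$. The Hölder–Zygmund space $\mathcal C^s$ consists of the continuous functions on $X^2$ for which
$$\|F\|_{\mathcal C^s}=\|F\|_\infty+\sup_{\Omega}\ (\operatorname{side}\Omega)^{-s}\inf_{\deg P<r}\|F-P\|_{L^\infty(\Omega)}<\infty .$$
Here $\Omega$ runs over the cubes in $X^2$ and $P$ over polynomials. These spaces decrease as $s$ increases. For non-integer $s$ they are the usual Hölder spaces, with equivalent norms (see [17]).

**Proposition 1.** *Let $0<h\le1$.*

*(i) Suppose the derivatives of $F$ of each order $k\le r$ are bounded by $\varepsilon h^{-k}$. On a cube of side $b$, the function $F$ is within $C\varepsilon\min\{1,(b/h)^r\}$ of a polynomial of degree less than $r$. In particular, $\|F\|_{\mathcal C^s}\le C\varepsilon h^{-s}$.*

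*(ii) Suppose $1/h$ is an integer. Divide $X$ into cubes of side $h$, and let $X_h$ consist of a regular grid of $r^d$ points in each cube. Then*
$$\|F\|_\infty\le C\max_{X_h\times X_h}|F|+Ch^s\|F\|_{\mathcal C^s}.$$

*Proof.* For (i), use either the zero polynomial or a Taylor polynomial. For (ii), approximate $F$ by a polynomial on each product of two cubes. That polynomial is bounded by a constant times its maximum on the grid. ∎

Smooth pairwise kernels give subspaces of $\mathcal C^s$. For example, let $d=1$, let $p_n$ be orthonormal Jacobi polynomials on $X$, and put $f_{n,k}(x,x')=p_n(x)p_k(x')-p_k(x)p_n(x')$. Following [20], define
$$K\big((x,x'),(u,u')\big)=\sum_{n\ge1}\lambda_n\sum_{k<n}f_{n,k}(x,x')f_{n,k}(u,u'),\qquad\lambda_n>0.\tag{2.1}$$
The derivatives of $p_n$ grow polynomially in $n$. So if $\lambda_n$ decays faster than every power, the PRKHS $\mathcal H_K$ consists of antisymmetric functions lying in every $\mathcal C^s$.

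## 3. Pairwise regression with the multiquadric loss

Write $\psi=V'$. For finite measures $\mu,\nu$ on $\mathbb R$, put
$$\Gamma_a(\mu,\nu)=\iint\psi(y-y'-a)\,d\mu(y)\,d\nu(y'),\qquad S(\mu,\nu)=\iint\operatorname{sign}(y-y')\,d\mu(y)\,d\nu(y'),$$
where $\operatorname{sign}0=0$. For $q\ge0$, let
$$m_q(\rho)=\sup_{x\in X}\int|y|^q\,d\rho_x(y).$$
A moment condition with $q=0$ imposes no restriction.

Unless another loss is specified, $V=V_\sigma$. Dividing outputs and predictions by $\sigma$ reduces every statement below to $\sigma=1$, so we write all formulas for that value. Then $\psi(z)=z/\sqrt{1+z^2}$, $\psi'(z)=(1+z^2)^{-3/2}$, and
$$|\psi(z)-\operatorname{sign}z|\le\frac1{2z^2},\qquad|\psi^{(k)}(z)|\le C_k(1+|z|)^{-k-2}\quad(k\ge1).\tag{3.1}$$

**Proposition 2.** *The value $F_\rho(x,x')$ is the unique zero of the strictly decreasing function $a\mapsto\Gamma_a(\rho_x,\rho_{x'})$. If $q>0$ and $m_q(\rho)\le M$, then for each $B>0$ there is $c_0=c_0(q,M,B)>0$ such that*
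$$c_0\le-\partial_a\Gamma_a(\rho_x,\rho_{x'})\le1,\qquad|a|\le B.\tag{3.2}$$

*Proof.* The objective in (1.1) has derivative $-\Gamma_a$, which increases strictly from $-1$ to $1$. By Markov's inequality, each $\rho_x$ gives mass at least $1/2$ to $[-R,R]$, where $R=(2M)^{1/q}$. Hence we may take $c_0=\psi'(2R+B)/4$. ∎

## 4. The main results

### 4.1. Analysis of the target functions

We first determine the losses that share the reduction available for least squares.

**Theorem 4.1.** *Let $V$ be even, strictly convex and continuously differentiable. The following are equivalent.*

*(i) For every $\rho$ with bounded outputs, $F_\rho$ has the form $g(x)-g(x')$.*

*(ii) No $\rho$ with bounded outputs has inputs $x_1,x_2,x_3$ for which $F_\rho(x_1,x_2)$, $F_\rho(x_2,x_3)$ and $F_\rho(x_3,x_1)$ are all positive.*

*(iii) Up to an additive constant, $V(z)=cz^2$ or $V(z)=c\cosh(bz)$, with $b,c>0$.*

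For the multiquadric loss the targets fill an entire smoothness class, under a condition that we can give exactly.

**Theorem 4.2.** *Let $\sigma>0$, $s>0$ and $q\ge0$. For the loss $V_\sigma$, the following are equivalent.*

*(i) $s>(2q+1)d$.*

*(ii) For every antisymmetric $F\in\mathcal C^s$ there is a $\rho$ with $m_q(\rho)<\infty$ such that $F_\rho=F$ everywhere on $X^2$.*

*(iii) For every antisymmetric $F\in\mathcal C^s$ there is a $\rho$ with uniform marginal and $\mathbb E|y|^q<\infty$ such that $F_\rho=F$ almost everywhere.*

*Moreover, (i) implies (ii), with a unique minimizer in (1.1), for every even convex loss such that $V(z)-c|z|$ is bounded for some $c>0$.*

The last assertion covers the absolute, Huber and log-cosh losses. No smallness of $F$ is required, and the marginal in (ii) is arbitrary. For instance, when $d=1$, every multiple of $\sin2\pi(x-x')$ is an exact target, although this function is orthogonal to all differences $g(x)-g(x')$. Taking $q=1$ gives the following.

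**Corollary 1.** *Let $\mathcal H_K$ be a PRKHS of antisymmetric functions contained in $\mathcal C^s$ for some $s>3d$, such as that of (2.1) with rapidly decreasing $\lambda_n$. Every element of $\mathcal H_K$ is the unique minimizer of $\mathcal E$ over $\mathcal H_K$ for some $\rho$ with uniform marginal and $m_1(\rho)<\infty$.*

The necessity in Theorem 4.2 comes from an approximate reduction to pointwise regression. Given nodes $\xi_1,\dots,\xi_p\in\mathbb R$ and bounded Borel functions $\ell_1,\dots,\ell_p$, define
$$g_i(x)=\mathbb E\big(\ell_i(y)\mid x\big),\qquad G_p(x,x',a)=\sum_{i,i'=1}^pg_i(x)g_{i'}(x')\,\psi(\xi_i-\xi_{i'}-a).\tag{4.1}$$

**Theorem 4.3.** *Let $q>0$, $m_q(\rho)\le M$ and $\|F_\rho\|_\infty\le B$. Let $F_p(x,x')$ be the smallest minimizer of $|G_p(x,x',\cdot)|$ on $[-B,B]$. For every $p$, one can choose $\xi_i$ and $\ell_i$, depending on $\rho$ only through the distribution of $y$, so that*
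$$\|F_p-F_\rho\|_{L^1(\rho_X\times\rho_X)}\le Cp^{-2q-1}.$$

Thus $p$ ordinary regression functions determine the target to accuracy $p^{-2q-1}$, without any smoothness in $x$.

### 4.2. Capacity and learning rates

Fix $s,B,M>0$, and put
$$\mathcal T_{s,q}=\{F_\rho:\ \|F_\rho\|_{\mathcal C^s}\le B,\ m_q(\rho)\le M\},\qquad D_q=d+\min\Big\{d,\frac{s}{2q+1}\Big\}.$$
Let $\mathcal N(\mathcal T,\varepsilon)$ denote the covering number of $\mathcal T$ in the uniform norm.

**Theorem 4.4.** *For $q>0$ and all sufficiently small $\varepsilon$,*
$$c\,\varepsilon^{-D_q/s}\le\log\mathcal N(\mathcal T_{s,q},\varepsilon)\le C\varepsilon^{-D_q/s}\log(1/\varepsilon).$$

**Corollary 2.** *Let $q>0$. Suppose that only $T\ge2$ independent copies of $(x,x',y-y')$ are observed. There is an estimator $\hat F$ such that, whenever $m_q(\rho)\le M$ and $\|F_\rho\|_{\mathcal C^s}\le B$,*
$$\mathbb E\|\hat F-F_\rho\|^2_{L^2(\rho_X\times\rho_X)}\le C\Big(\frac{\log T}{T}\Big)^{2s/(2s+D_q)}.$$

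In ranking, one often sees only which output is larger. The natural target is then $\eta_\rho(x,x')=S(\rho_x,\rho_{x'})$, and we obtain matching exponents.

**Theorem 4.5.** *Let $\rho_X$ be uniform, and suppose that $T$ independent copies of $(x,x',\operatorname{sign}(y-y'))$ are observed. With $D_0=d+\min\{d,s\}$ and $T$ sufficiently large,*
$$cT^{-2s/(2s+D_0)}\le\inf_{\hat\eta}\ \sup_{\rho:\ \|\eta_\rho\|_{\mathcal C^s}\le B}\mathbb E\|\hat\eta-\eta_\rho\|_{L^2}^2\le C\Big(\frac{\log T}{T}\Big)^{2s/(2s+D_0)}.$$

### 4.3. Further discussions

- Corollary 1 shows that no part of the smooth antisymmetric PRKHSs of [20] can be discarded when unbounded outputs are allowed. For bounded outputs, as assumed in [20], the conclusion changes. No finite smoothness guarantees that a function is a target, and the capacity exponent is that of $d$ variables, since $q$ is arbitrary. The parameter $\sigma$ affects none of these exponents.

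- The capacity of the whole antisymmetric ball of $\mathcal C^s$ leads to the rate $T^{-2s/(2s+2d)}$. Corollary 2 improves this exponent whenever $s<(2q+1)d$. Graham, Niu and Powell [8] found a different reduction of dimension in dyadic mean regression, obtained by averaging over all pairs from one sample. Here the pairs are independent, and the gain comes from the structure of the target.

- The realization theorems in [1, 13] prescribe finitely many signs, while Theorem 4.2 prescribes all the values of a function on a continuum. Kernels for intransitive relations were proposed in [14]. Minimax rates for comparisons under stochastic transitivity were obtained in [15]. Theorem 4.5 assumes no transitivity and no model for the noise.

- Several tools have earlier sources. The link between transitivity and rank two in Theorem 4.1 belongs to Fishburn's utility theory [6]. The cancellation in Lemma 5.1 is in the spirit of McGarvey [12], and the adapted partition in Lemma 5.3 is in that of Birman and Solomjak [4]. Proving non-representability by counting goes back to Vitushkin [19], Warren [21], and Alon, Frankl and Rödl [2].

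- Theorems 4.4 and 4.5 leave a logarithmic gap, and we do not claim that Corollary 2 is optimal for finite $q$. Our estimators minimize over finite nets and are not efficient online algorithms.

## 5. Proofs

We first establish five lemmas and then prove the results of Section 4.

### 5.1. Some lemmas

The first lemma gives measures whose comparisons can be adjusted separately.

**Lemma 5.1.** *Let $\nu_t$, $t\in\mathbb Z$, be probability measures with $S(\nu_t,\nu_{t'})=\operatorname{sign}(t-t')$. For $l\ge1$ and $e\in\{-1,0,1\}$, put*
$$\pi_{l,e}=\nu_{3l+e}+\nu_{-3l+e}.$$
*Then $S(\pi_{l,e},\nu_0)=0$, and*
$$S(\pi_{l,e},\pi_{l',e'})=\begin{cases}2\operatorname{sign}(e-e'),&l=l',\\0,&l\ne l'.\end{cases}$$

*Proof.* If $l>l'$, one index of $\pi_{l,e}$ lies above both indices of $\pi_{l',e'}$ and the other lies below both. The contributions cancel, and the same happens with $\nu_0$. If $l=l'$, the two comparisons across the origin cancel, and each of the other two gives $\operatorname{sign}(e-e')$. ∎

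For a matrix $A$ with countable index sets, let
$$\|A\|=\max\Big\{\sup_\lambda\sum_\kappa|A_{\lambda\kappa}|,\ \sup_\kappa\sum_\lambda|A_{\lambda\kappa}|\Big\}.$$
This norm is complete, submultiplicative and invariant under transposition.

Fix $\tau>0$. For each level $j\ge0$, partition $X$ into dyadic cubes $Q$ of side $2^{-j}$, with lower corners $x_Q$. Consider the nonnegative functions
$$2^{-\tau j}\big(2^j(x-x_Q)\big)^\beta\,\mathbf 1_Q(x),\qquad\beta\in\{0,\dots,r-1\}^d.$$
List them as $u_1\equiv1,u_2,\dots$ in order of nondecreasing level, and write $u(x)=(u_\lambda(x))_\lambda$. Functions of level $j$ have indices $O(2^{jd})$, and at most $r^d$ of them are nonzero at any point. Therefore
$$\sup_x\sum_\lambda\lambda^qu_\lambda(x)<\infty\qquad\text{if }\tau>qd.\tag{5.1}$$
For an array $h=(h_{\lambda\kappa})$ of functions in $\mathcal C^s$, let $[h]$ be the norm of the matrix $(\|h_{\lambda\kappa}\|_{\mathcal C^s})$. The next lemma replaces such variable coefficients by constants.

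**Lemma 5.2.** *Suppose $s$ is not an integer and $s>d+2\tau$. There is a linear map $\mathcal R$ from arrays with $[h]<\infty$ to scalar matrices such that $\|\mathcal Rh\|\le C[h]$ and*
$$\sum_{\lambda,\kappa}h_{\lambda\kappa}(x,x')u_\lambda(x)u_\kappa(x')=u(x)^{\mathsf T}(\mathcal Rh)\,u(x'),\qquad x,x'\in X.$$

*Proof.* Let $u_\lambda,u_\kappa$ belong to cubes $Q,Q'$ of levels $j,j'$, and let $f$ be the corresponding term on the left. Rescale $Q$ and $Q'$ separately to $X$. The rescaled $f$ has Hölder norm at most $C2^{-\tau(j+j')}\|h_{\lambda\kappa}\|_{\mathcal C^s}$.

For $i\ge0$, divide $Q\times Q'$ into products $P\times P'$ of cubes of levels $j+i$ and $j'+i$. On each product, let $f_i$ be the Taylor polynomial of $f$ of degree $r-1$ at the lower corner. Then
$$\|f-f_i\|_\infty\le C2^{-is}2^{-\tau(j+j')}\|h_{\lambda\kappa}\|_{\mathcal C^s}.$$
With $f_{-1}=0$, we have $f=\sum_{i\ge0}(f_i-f_{i-1})$. On $P\times P'$, expand the polynomial $f_i-f_{i-1}$ in the products $u_{\lambda'}(x)u_{\kappa'}(x')$ belonging to $P$ and $P'$. By equivalence of norms on polynomials, the coefficients are at most
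$$C2^{-i(s-2\tau)}\|h_{\lambda\kappa}\|_{\mathcal C^s}.$$
Define $(\mathcal Rh)_{\lambda'\kappa'}$ by adding these coefficients over $\lambda,\kappa,i$. This is linear in $h$.

Fix the row $\lambda'$ and the integer $i$. Then $Q$ is determined, so at most $r^d$ indices $\lambda$ contribute. Each $\kappa$ contributes to at most $r^d2^{id}$ columns. The absolute values of all contributions to this row therefore add up to at most
$$C[h]\sum_{i\ge0}2^{-i(s-2\tau-d)}\le C[h].$$
Columns are treated in the same way. This bound and (5.1) with $q=0$ justify the rearrangements. ∎

The next lemma is the source of the exponent $2q+1$.

**Lemma 5.3.** *Let $q\ge0$ and $B>0$. There is a constant $C$, depending only on $q$ and $B$, with the following property. Let $\theta>0$, $R_0\ge1$ and $N\ge N_0(q,B,\theta,R_0)$. To every probability measure $\mu$ satisfying*
$$\mu(|y|\ge R)\le\theta R^{-q}\qquad(R\ge R_0),\tag{5.2}$$
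*one can assign at most $CN$ nodes $\xi_i$ and Borel functions $\ell_i$ with $\sum_i|\ell_i|\le C$. For any two such measures $\mu,\mu'$, their nodes and functions satisfy*
$$\iint\sup_{|a|\le B}\Big|\psi(y-y'-a)-\sum_{i,i'}\ell_i(y)\ell'_{i'}(y')\psi(\xi_i-\xi'_{i'}-a)\Big|\,d\mu(y)\,d\mu'(y')\le C\theta^2N^{-2q-1}.\tag{5.3}$$

*Proof.* Put $w(z)=\min\{1+|z|,N\}^{q+1}$. We first construct nodes and functions such that $\ell_i(y)\ne0$ implies $|\xi_i|\le2|y|+1$, and such that for all $z\in\mathbb R$,
$$\int\sup_{|a|\le B}\Big|\psi(y-z-a)-\sum_i\ell_i(y)\psi(\xi_i-z-a)\Big|\,d\mu(y)\le C\theta N^{-2q-2}w(z).\tag{5.4}$$

Fix an integer $k>4q+4$. We partition the line into intervals and single points. A single point is its own node and causes no error. On an interval $I$ we use Lagrange interpolation at $k$ equally spaced nodes, unless stated otherwise. The $\ell_i$ are the fundamental polynomials, extended by zero, so $\sum|\ell_i|\le C$. By (3.1), the error on $I$ is bounded, uniformly in $|a|\le B$, by each of
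$$C\int_I(1+|y-z|)^{-3}dy\qquad\text{and}\qquad C|I|^k\sup_{y\in I}(1+|y-z|)^{-k-2}.\tag{5.5}$$

(i) *The interval $[-N,N)$.* For $-N\le t<N$, let $\mu_t=\mu([t,t+1))$. Divide $[t,t+1)$ into $n_t$ equal parts, where $n_t$ is the least positive integer with
$$\mu_tn_t^{-k}\le\theta N^{-2q-2}(1+|t|)^{q+1}.$$
By the second bound in (5.5), the contribution to (5.4) is at most
$$C\theta N^{-2q-2}\sum_{|t|\le N}\frac{(1+|t|)^{q+1}}{(1+|t-z|)^{k+2}}\le C\theta N^{-2q-2}w(z).$$

To count the intervals, let $R\in[R_0,N]$ be a power of two. There are at most $2R$ indices with $R<|t|\le2R$, and their total mass is at most $\theta R^{-q}$. Concavity of the $k$-th root gives
$$\sum_{R<|t|\le2R}(n_t-1)\le2R\,(N/R)^{(2q+2)/k}\le2\sqrt{RN}.$$
The sum over $R$ is at most $CN$. The remaining $O(R_0)$ indices contribute $O(\sqrt N)$, with a constant depending on $\theta$ and $R_0$. This is at most $N$ for $N\ge N_0$.

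(ii) *The two tails.* Cut at the points $\pm N(1+N^{-1/2})^i$, $i\ge0$, stopping once their absolute value reaches $N^{q+2}$. This uses $O(\sqrt N\log N)$ points. By (5.2), at most $2N$ further cuts at quantiles make the mass of every resulting open interval at most $\theta N^{-q-1}$. Treat the cuts as single points. On intervals beyond the geometric grid, interpolate by the constant value at the endpoint nearest the origin. The first bound in (5.5) still holds there.

If $|z|\ge N/2$, that bound shows that the tails contribute at most $C\theta N^{-q-1}$, as required. If $|z|<N/2$, the error is at most $CN^{-k/2}$ within the geometric grid and at most $CN^{-2q-4}$ beyond it. Both are at most $\theta N^{-2q-2}$ for $N\ge N_0$. This proves (5.4). The condition $|\xi_i|\le2|y|+1$ holds by construction.

(iii) *Both variables.* Integrating (5.2) gives, for $N\ge N_0$,
$$\int w\,d\mu\le(1+R_0)^{q+1}+C\theta N\le C\theta N,$$
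and likewise for $\mu'$. Apply (5.4) with $z=y'$ and integrate against $\mu'$. Then, using that $\psi$ is odd, apply (5.4) to $\mu'$ with $z=\xi_i$. Since $\sum_i|\ell_i(y)|w(\xi_i)\le Cw(y)$, each of these two replacements costs at most $C\theta^2N^{-2q-1}$. ∎

When $\mu=\mu'$ is the distribution of $y$ under $\rho$, conditioning on $(x,x')$ in (5.3) gives
$$\iint\Delta\,d\rho_X\,d\rho_X\le C\theta^2N^{-2q-1},\qquad\Delta(x,x'):=\sup_{|a|\le B}\big|\Gamma_a(\rho_x,\rho_{x'})-G_p(x,x',a)\big|.\tag{5.6}$$
Here $G_p$ is given by (4.1), and $\sum_i|g_i|\le C$. Any $p\ge CN$ is allowed, by adding zero functions.

**Lemma 5.4.** *(i) For $\xi_1,\dots,\xi_p\in\mathbb R$ and $0<b<1$, there are $\tilde\xi_i\in b\mathbb Z\cap[0,p(B+1/b)]$ such that, for all $i,i'$ and $|a|\le B$,*
$$|\psi(\xi_i-\xi_{i'}-a)-\psi(\tilde\xi_i-\tilde\xi_{i'}-a)|\le2b.$$

*(ii) (Warren [21], in the form given in [7].) If $m\ge k$, then $m$ real polynomials of degree at most two in $k$ variables produce at most $(16em/k)^k$ sign vectors in $\{-1,0,1\}^m$.*

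*Proof of (i).* Sort the nodes, and shorten every gap longer than $B+1/b$ to that length. By (3.1), each value of $\psi$ changes by at most $b^2/2$. Translate the first node to zero and round the nodes down to $b\mathbb Z$. Since $\psi$ is 1-Lipschitz, this costs at most $b$. ∎

Fix a smooth function $0\le\varphi\le1$, compactly supported in $(0,1)^d$ and equal to one on $[1/4,3/4]^d$. Write $\varphi_Q$ for its rescaling to a cube $Q$.

**Lemma 5.5.** *For all small $\varepsilon$ there is a family of at least $\exp(c\varepsilon^{-D_q/s})$ distributions with uniform marginal and the following properties.*

*(i) If $q>0$, their targets belong to $\mathcal T_{s,q}$ and have mutual $L^2$ distances at least $c\varepsilon$.*

*(ii) If $q=0$, all $\rho_x$ have densities, $\|\eta_\rho\|_{\mathcal C^s}\le B$, $\|\eta_\rho\|_\infty\le2\varepsilon$, and the $\eta_\rho$ have mutual $L^2$ distances at least $c\varepsilon$.*

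*Proof.* For a small constant $c_1$, put
$$n=\lfloor c_1\varepsilon^{-d/s}\rfloor,\qquad N=\min\{n,\lfloor c_1\varepsilon^{-1/(2q+1)}\rfloor\},\qquad m=\sqrt{N\varepsilon}.$$
Then $nN\ge c\varepsilon^{-D_q/s}$ and $mN^q\le c_1^{q+1/2}$. Choose equal disjoint cubes $Q_1,\dots,Q_n$ in one half of $X$, and equal disjoint cubes $Q'_1,\dots,Q'_N$ in the other half. Let each family cover a fixed fraction of $X$. For $\omega\in\{-1,1\}^{n\times N}$, define
$$\mu_{Q_k}=\frac mN\sum_{l=1}^N\pi_{N+l,\,\omega_{kl}},\qquad\mu_{Q'_l}=m\,\pi_{N+l,\,0}.$$
These measures have mass $2m$. Lemma 5.1 gives
$$S(\mu_{Q_k},\mu_{Q'_l})=2\varepsilon\omega_{kl},\qquad|S(\mu_{Q_k},\mu_{Q_{k'}})|\le2\varepsilon,\qquad S(\mu_{Q'_l},\mu_{Q'_{l'}})=0.\tag{5.7}$$
By the Varshamov–Gilbert bound [18], there are at least $2^{nN/8}$ arrays $\omega$ such that any two differ in at least $nN/8$ entries. We use these arrays. Below, $Q,Q'$ denote cubes from either family.

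For (ii), let $\nu_t$ be uniform on $[t-1/4,t+1/4]$. Put $\rho_x=(1-2m\varphi_Q(x))\nu_0+\varphi_Q(x)\mu_Q$ for $x\in Q$, and $\rho_x=\nu_0$ outside the cubes. Then
$$\eta_\rho(x,x')=\sum_{Q,Q'}\varphi_Q(x)\varphi_{Q'}(x')S(\mu_Q,\mu_{Q'}).$$
By Proposition 1, its $\mathcal C^s$ norm is at most $C\varepsilon n^{s/d}\le B$ when $c_1$ is small. The other assertions follow from (5.7).

For (i), let $\nu_t=\delta_{Lt}$ be point masses, where $L$ is a large constant chosen before $c_1$. By (3.1), $\sum_{t\in\mathbb Z}|\psi(Lt)-\operatorname{sign}t|\le CL^{-2}$. Each atom of $\mu_{Q_k}$ has mass $m/N$. Replacing $S$ by $\Gamma_0$ therefore changes the first two quantities in (5.7) by at most $CL^{-2}\varepsilon$. The third remains zero, because both measures are symmetric. For the same reason, $\Gamma_0(\mu_{Q'_l},\delta_0)=0$.

Also $|\Gamma_0(\mu_{Q_k},\delta_0)|\le Cm(LN)^{-2}$. Cancel this quantity by adding to $\mu_{Q_k}$ an atom at $1$ or $-1$, of mass at most $Cm(LN)^{-2}$. The other comparisons change by at most $CL^{-2}\varepsilon$. For large $L$ we obtain
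$$\Gamma_0(\mu_Q,\delta_0)=0,\qquad|\Gamma_0(\mu_Q,\mu_{Q'})|\le3\varepsilon,\qquad\omega_{kl}\,\Gamma_0(\mu_{Q_k},\mu_{Q'_l})\ge\varepsilon.$$
For small $c_1$, each $\mu_Q$ has mass at most one and $q$-th moment at most $Cm(LN)^q\le M$. Let $\rho_x$ be the normalization of $\delta_0+\varphi_Q(x)\mu_Q$ for $x\in Q$, and let $\rho_x=\delta_0$ elsewhere.

On $Q\times Q'$, write $v=\varphi_Q(x)$, $v'=\varphi_{Q'}(x')$ and $\gamma=\Gamma_0(\mu_Q,\mu_{Q'})$. The target is the solution $a$ of
$$H(v,v',a)=vv'\gamma,\qquad H(v,v',a):=(\Gamma_0-\Gamma_a)(\delta_0+v\mu_Q,\ \delta_0+v'\mu_{Q'}).$$
The function $H$ has uniformly bounded derivatives of each order, vanishes at $a=0$, and satisfies $\psi'(a)\le\partial_aH\le4$. By the implicit function theorem, the solution has bounded derivatives of each order in $(v,v',\gamma)$, with $\gamma\in[-1/2,1/2]$ regarded as a free parameter. It vanishes when $vv'\gamma=0$. Hence it and its derivatives in $(v,v')$ are $O(\varepsilon)$, and $F_\rho$ is smooth on $X^2$.

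Proposition 1 now gives $\|F_\rho\|_{\mathcal C^s}\le C\varepsilon n^{s/d}\le B$. On the part of $Q_k\times Q'_l$ where $v=v'=1$, we have $\omega_{kl}F_\rho\ge\varepsilon/4$. This proves the separation. ∎

### 5.2. Proofs of main results

**Proof of Theorem 4.1.** Clearly (i) implies (ii). Under (iii), solving $\Gamma_a(\rho_x,\rho_{x'})=0$ gives (i), with
$$g(x)=\mathbb E(y\mid x)\qquad\text{or}\qquad g(x)=\frac1{2b}\log\frac{\mathbb E(e^{by}\mid x)}{\mathbb E(e^{-by}\mid x)}.$$

Assume (ii). The sign of $F_\rho(x,x')$ is that of $\Gamma_0(\rho_x,\rho_{x'})$. Suppose the skew form $\Gamma_0$ is nondegenerate on the signed measures carried by some four points. Let $\mu$ be uniform on these points. The subspace $\{v:\Gamma_0(v,\mu)=0\}$ has dimension three, so it contains $v_1,v_2$ with $\Gamma_0(v_1,v_2)=1$. Put $v_3=-v_1-v_2$. For small $t>0$, the measures $\mu_i=\mu+tv_i$ are positive, and
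$$\Gamma_0(\mu_1,\mu_2)=\Gamma_0(\mu_2,\mu_3)=\Gamma_0(\mu_3,\mu_1)=t^2.$$
After normalization, this contradicts (ii).

The Pfaffian at the points $y,z,1,0$ therefore vanishes:
$$\psi(1)\psi(y-z)=\psi(y-1)\psi(z)-\psi(y)\psi(z-1).$$
So the translates of $\psi$ span a space of dimension at most two. A finite-dimensional translation-invariant space of continuous functions consists of smooth functions and is closed under differentiation [3]. Hence $\psi''$ is a combination of the independent functions $\psi$ and $\psi'$. By parity, it is a multiple of $\psi$. The odd, strictly increasing solutions are $cz$ and $c\sinh(bz)$, which gives (iii). ∎

**Proof of Theorem 4.2.** Statement (ii) implies (iii) on choosing the uniform marginal. We prove the other two implications.

**(i) implies (ii).** We treat the general loss in the theorem, multiplied by a constant so that $V(z)-|z|$ is bounded. Then $\psi(z)=\mathbb E\operatorname{sign}(z-\zeta)$ almost everywhere, for a symmetric random variable $\zeta$ with
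$$\mathbb E|\zeta|=\int_0^\infty(1-\psi(z))\,dz<\infty.$$
Decreasing $s$ slightly, we may assume that it is not an integer. Choose $\tau$ with $qd<\tau<(s-d)/2$, and fix $B>\|F\|_\infty$. Constants in this part may depend on $F$ and $V$, but not on the large parameter $L\ge B$.

*Step 1. Widely spread outputs.* Let $U,U'$ be independent, with the same smooth density supported in $[-1/4,1/4]$. Let $\nu_t$ be the distribution of $L(t+U)$. These measures satisfy the hypothesis of Lemma 5.1.

The function $\Theta(v)=\mathbb E\operatorname{sign}(v+U-U')$ is smooth, odd and nondecreasing. It equals $\operatorname{sign}v$ for $|v|\ge1/2$, and $\Theta'(0)>0$. We have
$$\Gamma_a(\nu_t,\nu_{t'})=\operatorname{sign}(t-t')+e_{t-t'}(a),\qquad e_t(a)=\mathbb E\,\Theta\Big(t-\frac{a+\zeta}L\Big)-\Theta(t).$$
Since $\sum_t\Theta'(t-v)$ is bounded in $v$,
$$\sum_t\sup_{|a|\le B}|e_t(a)|\le\mathbb E\int_{|v|\le(B+|\zeta|)/L}\sum_t\Theta'(t-v)\,dv\le\frac CL.$$
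A derivative of order $k\ge1$ carries a factor $L^{-k}$, and for each value of $\zeta$ at most four indices $t$ contribute to it. Thus $\sum_t\|e_t\|_{C^r[-B,B]}\le C/L$. The chain rule in Hölder spaces gives
$$\sum_{t\in\mathbb Z}\|e_t\circ F\|_{\mathcal C^s}\le C/L.\tag{5.8}$$

*Step 2. Measures associated with a matrix.* Let $A$ be antisymmetric with $\|A\|\le1$, and let $A^\pm$ be its entrywise positive and negative parts. Define the positive measures
$$\mu_x^A=\sum_\lambda u_\lambda(x)\big(\pi_{2\lambda,0}+\pi_{2\lambda+1,0}\big)+\sum_{\kappa>\lambda}u_\kappa(x)\big(A^+_{\kappa\lambda}\pi_{2\lambda,1}+A^-_{\kappa\lambda}\pi_{2\lambda+1,-1}\big).$$
The measure multiplying $u_\kappa(x)$ has mass at most six and is supported in $|y|\le CL\kappa$. By (5.1) and $u_1\equiv1$,
$$\mu_x^A(\mathbb R)\ge4,\qquad\sup_x\int(1+|y|^q)\,d\mu_x^A<\infty.\tag{5.9}$$
Lemma 5.1 shows that the sign comparison is exactly linear in $A$:
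$$S(\mu_x^A,\mu_{x'}^A)=2\sum_{\kappa>\lambda}A_{\kappa\lambda}\big(u_\kappa(x)u_\lambda(x')-u_\lambda(x)u_\kappa(x')\big)=2u(x)^{\mathsf T}Au(x').$$

Collect coefficients to write $\mu_x^A=\sum_{t,\kappa}W^A_{t\kappa}u_\kappa(x)\nu_t$. Distinct measures $\pi_{l,e}$ use distinct indices $t$, so
$$\|W^A\|\le6,\qquad\|W^A-W^{A'}\|\le2\|A-A'\|.$$
Set $h^A_{\lambda\kappa}=\sum_{t,t'}W^A_{t\lambda}W^A_{t'\kappa}\,e_{t-t'}\circ F$. Then
$$\Gamma_{F(x,x')}(\mu_x^A,\mu_{x'}^A)=2u(x)^{\mathsf T}Au(x')+\sum_{\lambda,\kappa}h^A_{\lambda\kappa}(x,x')u_\lambda(x)u_\kappa(x').\tag{5.10}$$
By (5.8) and submultiplicativity,
$$[h^A]\le C/L,\qquad[h^A-h^{A'}]\le(C/L)\|A-A'\|.\tag{5.11}$$

*Step 3. A fixed point.* Put $E_A=\mathcal Rh^A$. By Lemma 5.2, the last sum in (5.10) equals $u(x)^{\mathsf T}E_Au(x')$. It is antisymmetric in $(x,x')$, because the other two terms of (5.10) are. We may therefore replace $E_A$ there by $(E_A-E_A^{\mathsf T})/2$.

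By (5.11), for large $L$ the map
$$A\longmapsto-\tfrac14\big(E_A-E_A^{\mathsf T}\big)$$
is a contraction of the closed unit ball of antisymmetric matrices into itself. At its fixed point, (5.10) vanishes for all $x,x'$.

*Step 4. Identification of the target.* For this fixed point, put $\rho_x=\mu_x^A/\mu_x^A(\mathbb R)$. This family is measurable in $x$, and $m_q(\rho)<\infty$ by (5.9). Each $\rho_x$ has a density. The convex objective in (1.1) thus has derivative $-\Gamma_a(\rho_x,\rho_{x'})$, which vanishes at $a=F(x,x')$.

As a function of $a$, $\Gamma_a(\rho_x,\rho_{x'})$ is a sum of nonincreasing terms. Since $u_1\equiv1$, one term is a positive multiple of $e_0(a)$. For large $L$, we have $e_0'<0$ on $[-B,B]$, because $\Theta'(0)>0$. The zero is therefore unique, and $F_\rho=F$.

**(iii) implies (i).** We return to the multiquadric loss. It suffices to construct a counterexample for $s=(2q+1)d$, since it also lies in all spaces of lower smoothness.

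*Step 1. A random function.* For each even $j\ge2$, take an antisymmetric array $(\omega_{QQ'})$ indexed by the dyadic cubes of level $j$. Let all entries above the diagonals, at all levels, be independent uniform signs. Put
$$F(x,x')=\sum_{j=2,4,\dots}2^{-js}\sum_{Q,Q'\text{ of level }j}\omega_{QQ'}\varphi_Q(x)\varphi_{Q'}(x').$$
This function is continuous and antisymmetric. Since $s\ge1$, it and its partial sums are bounded by $B:=1$. By Proposition 1(i), its polynomial approximation error on a cube of side $b$ is at most
$$C\sum_j2^{-js}\min\{1,(2^jb)^r\}\le Cb^s.$$
Hence $F\in\mathcal C^s$.

Fix an even $j$, and write
$$n=2^{jd},\qquad\varepsilon=2^{-js}=n^{-2q-1},\qquad p=\lfloor10^{-4}n\rfloor.$$
For $\vartheta,\vartheta'\in[1/4,3/4]^d$, consider the $n^2$ points
$$z_{QQ'}=(x_Q+2^{-j}\vartheta,\ x_{Q'}+2^{-j}\vartheta').$$
At these points, level $j$ contributes $\varepsilon\omega_{QQ'}$ to $F$, and all finer levels together contribute at most $\varepsilon/3$ in absolute value. The sum of the coarser levels is $C$-Lipschitz in $(\vartheta,\vartheta')$.

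Evaluate that sum with $(\vartheta,\vartheta')$ on a grid of mesh $c\varepsilon$. This gives a set $\mathcal A_j$ of at most $n^C$ arrays with entries in $[-1,1]$, depending only on the coarser levels. For every $(\vartheta,\vartheta')$, some $a\in\mathcal A_j$ satisfies
$$\omega_{QQ'}\big(F(z_{QQ'})-a_{QQ'}\big)\ge\varepsilon/2\qquad(Q\ne Q').\tag{5.12}$$

*Step 2. Counting sign arrays.* Let $\Sigma_j$ consist of all arrays
$$\Big(\operatorname{sign}\sum_{i,i'=1}^pv_{Qi}\,v'_{Q'i'}\,\psi(\tilde\xi_i-\tilde\xi_{i'}-a_{QQ'})\Big)_{Q,Q'}.$$
Here $a\in\mathcal A_j$, the nodes lie in the grid of Lemma 5.4(i) with $b=\varepsilon^2$, and $v,v'$ are arbitrary real arrays. Once $a$ and the nodes are fixed, these are the signs of $n^2$ quadratic polynomials in $2np$ variables. For large $j$, Lemma 5.4(ii) gives
$$|\Sigma_j|\le n^{Cp}(8en/p)^{2np}\le e^{n^2/100}.$$

The set $\Sigma_j$ is independent of the signs at level $j$. Apply Hoeffding's inequality to the $n(n-1)/2$ entries above the diagonal. For large $j$, a fixed array disagrees with $\omega$ in at most $n^2/8$ off-diagonal entries with probability at most $e^{-n^2/20}$. By the union bound and the Borel–Cantelli lemma, we can fix the signs so that the following holds.

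(∗) *For all large even $j$, every array in $\Sigma_j$ disagrees with $\omega$ in more than $n^2/8$ off-diagonal entries.*

*Step 3. The contradiction.* Suppose $F=F_\rho$ almost everywhere, where $\rho_X$ is uniform and $\mathbb E|y|^q<\infty$. The function
$$\gamma(x,x')=\min_{|a|\le1}\big(-\partial_a\Gamma_a(\rho_x,\rho_{x'})\big)$$
is positive everywhere. Choose $\gamma_0>0$ such that $\{\gamma<\gamma_0\}$ has measure at most $4^{-d}/16$.

We have $R^q\,\mathbb P(|y|\ge R)\to0$, also when $q=0$. So (5.2) holds for every $\theta>0$, with a suitable $R_0$. Apply (5.6) with $N=\lfloor p/C\rfloor$. For large $j$ it gives $\iint\Delta\le C\theta^2\varepsilon$, with $C$ independent of $\theta$ and $j$. Fix $\theta$ so small that, by Markov's inequality, $\{\Delta>\gamma_0\varepsilon/4\}$ has measure at most $4^{-d}/16$.

Call a point of $X^2$ exceptional if it belongs to one of these two sets, or if $F\ne F_\rho$ there. The cube $[1/4,3/4]^{2d}$ has volume $4^{-d}$. Averaging over it, we find $(\vartheta,\vartheta')$ for which at most $n^2/8$ of the points $z_{QQ'}$ are exceptional.

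Choose $a$ as in (5.12). At every nonexceptional point $z_{QQ'}=(x,x')$ with $Q\ne Q'$,
$$\omega_{QQ'}\Gamma_{a_{QQ'}}(\rho_x,\rho_{x'})\ge\gamma_0\varepsilon/2,\qquad\text{and hence}\qquad\omega_{QQ'}G_p(x,x',a_{QQ'})\ge\gamma_0\varepsilon/4.$$
Moving the nodes to the grid changes $G_p$ by at most $C\varepsilon^2$, because $\sum_i|g_i|\le C$. For large $j$ these signs are preserved. The resulting array belongs to $\Sigma_j$ and contradicts (∗). ∎

**Proof of Theorem 4.3.** For bounded $p$ the claim follows by enlarging $C$. Otherwise apply (5.6) with $\theta=M$, $R_0=1$ and $N=\lfloor p/C\rfloor$. Suppressing $x,x'$, we obtain from (3.2) and the definition of $F_p$ that
$$c_0|F_p-F_\rho|\le|\Gamma_{F_p}|\le|G_p(F_p)|+\Delta\le|G_p(F_\rho)|+\Delta\le2\Delta.$$
Integration completes the proof. ∎

**Proof of Theorem 4.4.** The lower bound follows from Lemma 5.5(i).

For the upper bound, take the grid $X_h$ of Proposition 1 with $h^s$ of order $\varepsilon$. It has $n\le C\varepsilon^{-d/s}$ points. By Proposition 1(ii), it suffices to describe each target to accuracy $C\varepsilon$ on $X_h\times X_h$. Rounding its $n^2$ values takes $Cn^2\log(1/\varepsilon)$ bits. This settles the case $D_q=2d$.

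In the other case, apply Lemma 5.3 separately to each $\rho_x$, $x\in X_h$, with $\theta=M$, $R_0=1$ and $N=\lceil\varepsilon^{-1/(2q+1)}\rceil$. Integrating the functions $\ell_i$ against $\rho_x$ gives at most $CN$ nodes $\xi_i(x)$ and weights $v_i(x)$, with $\sum_i|v_i(x)|\le C$. For $x,x'\in X_h$ and $|a|\le B$,
$$\Big|\Gamma_a(\rho_x,\rho_{x'})-\sum_{i,i'}v_i(x)v_{i'}(x')\psi\big(\xi_i(x)-\xi_{i'}(x')-a\big)\Big|\le C\varepsilon.$$
Apply Lemma 5.4(i) to all the nodes together, with $b=\varepsilon$, and round the weights to multiples of $\varepsilon/N$. The error remains $O(\varepsilon)$, and the rounded data take $CnN\log(1/\varepsilon)$ bits. By (3.2), two distributions with the same rounded data have targets within $C\varepsilon$ on $X_h\times X_h$. Since $nN\le C\varepsilon^{-D_q/s}$, the result follows. ∎

**Proof of Corollary 2.** By Theorem 4.4, there is an $\varepsilon$-net $\mathcal F\subset\mathcal T_{s,q}$ with $\log|\mathcal F|\le C\varepsilon^{-D_q/s}\log(1/\varepsilon)$. Let $\hat F$ minimize the empirical loss over $\mathcal F$. Put
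$$Z_F=V\big(y-y'-F(x,x')\big)-V\big(y-y'-F_\rho(x,x')\big).$$
The Lipschitz property of $V$ and (3.2) give
$$|Z_F|\le2B,\qquad\mathbb EZ_F^2\le\|F-F_\rho\|_{L^2}^2,\qquad\tfrac{c_0}2\|F-F_\rho\|_{L^2}^2\le\mathbb EZ_F\le\tfrac12\|F-F_\rho\|_{L^2}^2.$$
By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ the empirical mean of every $Z_F$ differs from $\mathbb EZ_F$ by at most $\frac12\mathbb EZ_F+C(\log(2|\mathcal F|)+t)/T$. Compare $\hat F$ with the member of $\mathcal F$ nearest to $F_\rho$ and integrate in $t$. This yields
$$\mathbb E\|\hat F-F_\rho\|_{L^2}^2\le C\Big(\varepsilon^2+\frac{\log(2|\mathcal F|)}T\Big).\tag{5.13}$$
Take $\varepsilon=(\log T/T)^{s/(2s+D_q)}$. ∎

**Proof of Theorem 4.5.** Use the grid $X_h$ from the proof of Theorem 4.4, and let $N=\lceil1/\varepsilon\rceil$. Replace each $\rho_x$, $x\in X_h$, by the average of the point masses at its quantiles of orders $(i-1/2)/N$, $1\le i\le N$. Each distribution function changes by at most $1/N$, so each value of $S$ changes by at most $4/N$.

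The new values depend only on the ordering, with ties, of $nN$ points. There are at most $(nN)^{nN}$ such orderings. Alternatively, we may round the $n^2$ values directly. By Proposition 1(ii), the admissible functions $\eta_\rho$ therefore have an $\varepsilon$-net $\mathcal F$ with
$$\log|\mathcal F|\le Cn\min\{n,N\}\log(1/\varepsilon)\le C\varepsilon^{-D_0/s}\log(1/\varepsilon).$$
The observed sign is bounded and has conditional mean $\eta_\rho$. The argument for (5.13) thus applies to least squares over $\mathcal F$, and gives the upper bound.

For the lower bound, use the family in Lemma 5.5(ii). Ties have probability zero, so each observation is a sign with conditional mean in $[-2\varepsilon,2\varepsilon]$. The Kullback–Leibler divergence between any two distributions of the sample is at most $CT\varepsilon^2$. The logarithm of the size of the family is at least $c\varepsilon^{-D_0/s}$.

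Take $\varepsilon=c_2T^{-s/(2s+D_0)}$ with $c_2$ small. By Fano's inequality [18], every rule for identifying the member of the family has worst-case error probability bounded away from zero. The functions $\eta_\rho$ are $c\varepsilon$-separated, so every estimator has worst-case risk at least $c\varepsilon^2$. ∎
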